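\documentclass[12pt,twoside]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.15in]{geometry}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\bu{\mathbf{u}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bv{\mathbf{v}}
\def\bth{\boldsymbol{\theta}}
\def\one{\mathbf{1}}
\def\zero{\mathbf{0}}
\DeclareMathOperator{\av}{av}
\newcommand{\cut}[1]{\|#1\|_{\square}}
\newcommand{\eproof}{\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title[Learning with weighted memory]{Learning in Random Utility Models with Weighted Memory: A Representation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A decision maker observes all payoffs and chooses on the basis of a weighted average of past ones. The weights are fixed in advance, are common to all alternatives, and have bounded absolute sums. Otherwise they are arbitrary: they may change every period, and they may be negative. We characterize the weights that allow no-regret learning. Some decision rule is Hannan consistent if and only if the weights are asymptotically those of a \emph{filing system}, in which each observation joins the file just consulted, and files are merged, split proportionally or discarded, but never copied. In that case every random utility model with absolutely continuous, mean-zero shocks is Hannan consistent, once the shocks are suitably scaled. The theorem holds at each finite horizon, with bounds that do not depend on the horizon. Accuracy $\varepsilon$ is guaranteed when average regret is exponentially small in a power of $1/\varepsilon$, and we prove that a threshold of this form is necessary. As an application, with finitely many contexts of positive frequency, similarity-weighted learning is Hannan consistent only when similarity is a partition into categories.
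\end{abstract}

\maketitle

\section{Introduction}\label{s1}

In the random utility model (RUM), a decision maker (DM) selects the alternative with the largest sum of a deterministic utility and a preference shock \cite{McFadden}. Melo \cite{Melo} turns the RUM into a model of learning by using past payoffs as the deterministic utilities. He calls the resulting procedure the Social Surplus Algorithm (SSA). Under a smoothness condition, he shows that it is Hannan consistent \cite{Hannan}: its average regret vanishes on every sequence of payoffs.

That result allows a wide range of shocks, but essentially one form of memory. All past periods count equally, apart from a recency term that has the weight of a single observation. Economic models of memory are much more varied. The DM may discount the past \cite{FL14}, recall only a window \cite{Zap}, use weights that change with her age \cite{MN}, or give more weight to cases that resemble the present one \cite{GS}. Some of these memories are known to support no-regret learning. Others are known to fail.

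This paper determines which ones succeed. We describe a memory by a matrix $G$, where $G_{ts}$ is the weight that the DM gives in period $t$ to the payoff of period $s$. The weights sum to one, have bounded absolute sums, and depend neither on the payoffs nor on the alternative. We assume no stationarity, monotonicity or sign condition. The DM may apply any measurable rule to the weighted averages.

The answer is a class that we call \emph{filing memories}. In each period the DM merges the files handed to her, adds the new observation, and distributes the merged file in fixed shares among later periods. She may throw part of it away, but she may not hand on more than she holds. We make three contributions.

First, we prove that a memory allows no-regret learning if and only if it is close to a filing memory (Theorems \ref{thm:suff} and \ref{thm:main}). The main step is necessity, where a filing system has to be constructed from a regret bound alone. It follows that consistency is a property of the memory. If any rule is consistent with two alternatives, then the suitably scaled SSA is consistent for every number of alternatives and every absolutely continuous, mean-zero shock distribution.

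Second, we find the form of the quantitative relation. Let $D$ be the distance from $G$ to the filing memories. With two alternatives, an average regret of order $\sqrt D$ is attainable. Conversely, $D\le\varepsilon$ whenever the average regret is exponentially small in a power of $1/\varepsilon$. Theorem \ref{thm:sharp} shows that no polynomial threshold would suffice, even for nonnegative weights.

Third, we apply the analysis to similarity-based learning with finitely many contexts, each of positive frequency. Learning separately within categories is known to be consistent \cite{FL99}. We show that no other similarity function is consistent, whatever rule the DM uses (Proposition \ref{prop:sim}).

We proceed as follows. \S\ref{s2} presents the model and the filing memories. \S\ref{s3} states the representation theorem. \S\ref{s4} draws consequences for regularized learning and for games, and \S\ref{s5} treats similarity. \S\ref{s6} reviews related work and \S\ref{s7} concludes. All proofs are in Appendix \ref{app}.

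\smallskip
\noindent\textbf{Notation.} Let $z^+=\max\{z,0\}$ and $z^-=(-z)^+$. For payoff and choice vectors, $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$ are the usual norms. For a time series $f\in\RR^T$ we write $\av f=\frac1T\sum_tf_t$, $\|f\|_p=(\av|f|^p)^{1/p}$ and $\|f\|_\infty=\max_t|f_t|$. Scalar functions and inequalities apply entrywise. For a $T\times T$ matrix $X$, let $\|X\|_\infty=\max_t\sum_s|X_{ts}|$ and
\[
\cut{X}=\max_{\|f\|_\infty\le1}\|Xf\|_1=\max_{a,b\in\{-1,1\}^T}\frac1T\sum_{t,s}a_tX_{ts}b_s .
\]
We abbreviate $\beta I+X$ to $\beta+X$. Constants implied by $O(\cdot)$ are universal.

\section{Online decision problems with weighted memory}\label{s2}

There are $N\ge2$ alternatives and $T\ge2$ periods. In period $t$ the DM selects $\bx_t$ in the simplex $\Delta_N$ and then observes the payoff vector $\bu_t\in[-1,1]^N$. Her regret is
\[
\textsc{R}^T=\max_i\sum_{t=1}^T\bu_{it}-\sum_{t=1}^T\langle\bu_t,\bx_t\rangle .
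\]

\begin{definition}\label{def:memory}
A \emph{memory} is a strictly lower triangular real $T\times T$ matrix $G$ whose rows $2,\dots,T$ each sum to one. The \emph{recalled payoff} is $\bth_t=\sum_{s<t}G_{ts}\bu_s$. A \emph{$G$-rule} sets $\bx_t=\Phi_t(\bth_t)$, where the maps $\Phi_t:\RR^N\to\Delta_N$ are Borel measurable. The \emph{value} of $G$ is
\[
V_N(G)=\inf_{\Phi_1,\dots,\Phi_T}\ \sup_{\bu_1,\dots,\bu_T}\ \textsc{R}^T/T .
\]
\end{definition}

The maps $\Phi_t$ may depend on $G$ and $T$, so the DM can try to correct for her own biases. Regret is measured in actual, unweighted payoffs.

\subsection{The Social Surplus Algorithm}
Let $\epsilon$ be a random vector in $\RR^N$, and let $\varphi(\bv)=\EE\max_i(\bv_i+\epsilon_i)$ be its social surplus function.

\begin{assumption}\label{A1}
The vector $\epsilon$ has mean zero and an absolutely continuous distribution.
\end{assumption}

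Under this assumption $\nabla\varphi(\bv)$ is the vector of choice probabilities \cite{McFadden}. The \emph{SSA with memory $G$} and scale $\eta>0$ is the $G$-rule
\[
\bx_t=\nabla\varphi(\bth_t/\eta).
\]
Let $\omega(r)=\sup\{|\nabla\varphi(\bv)-\nabla\varphi(\bv')|_1:|\bv-\bv'|_\infty\le r\}$. Translation of a density is continuous in $L^1$, so $\omega(r)\to0$ as $r\to0$. The next condition is needed only for explicit rates.

\begin{assumption}\label{A2}
There is $L>0$ such that $\omega(r)\le Lr$ for all $r>0$.
\end{assumption}

It is implied by the trace condition in \cite{Melo}, and so covers the generalized nested logit models studied there. The logit model has $L=1$ and $\varphi(\zero)=\log N$.

\subsection{Filing memories}

\begin{definition}\label{def:filing}
A \emph{filing system} is a nonnegative, strictly lower triangular $T\times T$ matrix $P$ whose column sums are at most one. Put $n=(I-P)^{-1}\one$. The \emph{filing memory} of $P$ is the stochastic matrix $M_P=\operatorname{diag}(n)^{-1}(I-P)^{-1}$. The \emph{filing distance} of a memory $G$ is
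\[
D(G)=\min_P\cut{G-M_P}.
\]
\end{definition}

The entry $P_{ts}$ is the share of the period-$s$ file that is handed to period $t$. The total payoff $\mathbf Y_t$ and the number of observations $n_t$ in the period-$t$ file satisfy
\[
\mathbf Y_t=\bu_t+\sum_{s<t}P_{ts}\mathbf Y_s,\qquad n_t=1+\sum_{s<t}P_{ts}n_s ,
\]
and $M_P$ returns the average $\mathbf Y_t/n_t$. The condition on column sums says that evidence is never copied. The average includes the current payoff, so $M_P$ is an idealized memory, with weight $1/n_t$ on its diagonal. The distance $D(G)$ is small when a single filing system nearly reproduces the DM's recalled payoffs in most periods, for every payoff sequence. Comparing first rows shows that $D(G)\ge1/T$.

Familiar memories arise from simple systems. Handing the whole file to the next period gives equal weights. Handing on a share $\delta_t\le1$ gives discounting at any sequence of rates, including restarts. Handing the file to the next period of the same category gives conditional averages. A sliding window, by contrast, calls for removing one old observation from a merged file, and this operation is not available.

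Filing memories satisfy the ``be the leader'' inequality, which is classical for equal weights \cite{KV}.

\begin{lemma}\label{lem:btl}
Let $P$ be a filing system and let $v_1,\dots,v_T$ be real functions on a set $\mathcal X$. Suppose that $x_t$ maximizes $\sum_s(M_P)_{ts}v_s$ for each $t$. Then $\sum_tv_t(x_t)\ge\sum_tv_t(x)$ for every $x\in\mathcal X$.
\end{lemma}

This gives the easier half of the characterization.

\begin{theorem}\label{thm:suff}
Let Assumption \ref{A1} hold. For all payoffs and all $\eta,r>0$, the SSA with memory $G$ satisfies
\begin{equation}\label{eq:suff}
\textsc{R}^T/T\le\eta\varphi(\zero)+\omega(r)+\frac{2ND(G)}{\eta r}.
\end{equation}
If Assumption \ref{A2} also holds and $\eta=\sqrt{NLD(G)/\varphi(\zero)}$, then
\begin{equation}\label{eq:rate}
\textsc{R}^T/T\le2\sqrt{NL\varphi(\zero)D(G)}.
\end{equation}
\end{theorem}

For equal weights, and for the three recency models of \cite{Melo}, the normalized row $t$ is within $O(1/t)$ of the uniform distribution on $\{1,\dots,t\}$ in total variation. These memories therefore have $D(G)=O(T^{-1}\log T)$. No algorithm has worst-case average regret of smaller order than $T^{-1/2}$ \cite{CBL}, so the power of $D(G)$ in \eqref{eq:rate} cannot be raised.

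\section{The representation theorem}\label{s3}

Our main result says that filing systems account for all memories with small regret.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let $N,T\ge2$ and $\varepsilon\in(0,1]$, and let $G$ be a memory with $\|G\|_\infty\le\Lambda$. If
\[
V_N(G)\le\exp\big(-C(\Lambda/\varepsilon)^{24}\big),
\]
then $D(G)\le\varepsilon$.
\end{theorem}

For nonnegative weights one can take $\Lambda=1$. We have not tried to optimize the exponent $24$.

\begin{corollary}\label{cor:equiv}
Let $G_1,G_2,\dots$ be memories, of any horizons, with $\sup_k\|G_k\|_\infty<\infty$. The following statements are equivalent.
\begin{itemize}
\item[i)] $V_N(G_k)\to0$ for some $N\ge2$.
\item[ii)] $D(G_k)\to0$.
\item[iii)] For every $N\ge2$ and every RUM satisfying Assumption \ref{A1}, the worst-case average regret of the SSA with memory $G_k$ and scale $\sqrt{D(G_k)}$ tends to zero.
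\end{itemize}
\end{corollary}

We make three observations. First, no choice of shocks can repair an inconsistent memory, and neither can a rule outside the random utility class. Second, nonnegativity is a conclusion of the theorem. A DM who extrapolates trends uses negative weights, and she can be consistent only if she is indistinguishable, in the norm $\cut{\cdot}$, from one who does not. Third, the recursive structure is also a conclusion. Definition \ref{def:memory} imposes no relation between the weights used in different periods.

The proof uses the regret bound only through the following approximate maximum principle.

\begin{lemma}\label{lem:max}
Let $G$ be a memory with $\|G\|_\infty\le\Lambda$, and let $\rho=V_N(G)$. Then $1/T\le2\rho$, and for all $u\in\RR^T$, $\beta>0$ and $c\ge0$,
\begin{equation}\label{eq:max}
\av(Gu-c)^+\le\av\big((\beta+G)u-(1+\beta)c\big)^++17\Lambda^2(1+\beta)\sqrt\rho\,\|u\|_\infty .
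\end{equation}
\end{lemma}

To see where the filing system comes from, ignore the error term. Then \eqref{eq:max} says that $P=G(\beta+G)^{-1}$ is nonnegative and has column sums at most one, while $\beta+G=\beta(I-P)^{-1}$ holds identically. The error term creates two difficulties. The inverse of $\beta+G$ can be exponentially large in $T$, because regret is insensitive to a small fraction of the rows. Moreover, a matrix can almost preserve positivity while having substantial negative entries. We deal with the first problem by building an approximate inverse whose size does not depend on $T$. We deal with the second by linear programming duality and sampling.

\subsection{The exponential threshold}
The next result shows that the form of the threshold in Theorem \ref{thm:main} is correct.

\begin{theorem}\label{thm:sharp}
There is $c>0$ such that, for every sufficiently large integer $k$, some nonnegative memory $G$ satisfies
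\[
V_2(G)\le2^{-ck}\qquad\text{and}\qquad D(G)\ge ck^{-8}.
\]
In particular, the exponent $24$ in Theorem \ref{thm:main} cannot be replaced by a number smaller than $1/8$.
\end{theorem}

\section{Regularized learning and games}\label{s4}

The representation transfers guarantees from one decision problem to another. Suppose that the DM chooses a vector of characteristics from a nonempty closed convex subset $\mathcal X$ of the Euclidean unit ball of $\RR^d$. Payoffs are $\langle\bu_t,\bx\rangle$ with $|\bu_t|_2\le1$, and regret is measured against the best point of $\mathcal X$.

\begin{proposition}\label{prop:ftrl}
Let $\eta=2\sqrt{D(G)}$. The Follow the Regularized Leader rule
\[
\bx_t=\arg\max_{\bx\in\mathcal X}\Big\{\langle\bth_t,\bx\rangle-\frac\eta2|\bx|_2^2\Big\}
\]
has average regret at most $2\sqrt{D(G)}$.
\end{proposition}

Hence memories as in Corollary \ref{cor:equiv} that are consistent for two alternatives are consistent in all these problems, uniformly in $d$ and $\mathcal X$.

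Our bounds hold for every payoff sequence, so they also apply in games. Consider a finite game with payoffs in $[-1,1]$, in which each player observes the expected payoff of each of her strategies after every round. Suppose that each player uses the SSA, with her own memory and her own shocks. By the standard argument \cite{CBL}, the time average of play is an approximate coarse correlated equilibrium. The error is at most the largest of the players' bounds in Theorem \ref{thm:suff}.

\section{Similarity-based learning}\label{s5}

In case-based decision theory, the weight of a past case depends on its similarity to the present one \cite{GS,BGSS}. Fix a sequence of contexts $c_1,c_2,\dots$ in a finite set $\mathcal C$, such that each $c\in\mathcal C$ has a limiting frequency $\pi_c>0$. Let $\kappa:\mathcal C\times\mathcal C\to[0,\infty)$ satisfy $\kappa(c,c)>0$ for all $c$. Define the memory $G^T$ by
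\[
G^T_{ts}=\frac{\kappa(c_t,c_s)}{\sum_{r<t}\kappa(c_t,c_r)},\qquad s<t\le T .
\]
In the finitely many rows where the denominator vanishes, use equal weights.

\begin{proposition}\label{prop:sim}
Fix $N\ge2$. Then $V_N(G^T)\to0$ as $T\to\infty$ if and only if there is a partition of $\mathcal C$ such that $\kappa(c,c')=\kappa(c,c)$ when $c$ and $c'$ are in the same cell, and $\kappa(c,c')=0$ otherwise.
\end{proposition}

The benchmark is only the best fixed alternative, which a DM can match by ignoring contexts altogether. A DM who uses graded similarity cannot guarantee even this much, however small the gradation.

\section{Related literature}\label{s6}

The consistency of perturbed best responses to equally weighted histories goes back to Hannan \cite{Hannan} and to Fudenberg and Levine \cite{FL95}. Melo \cite{Melo} develops the random utility interpretation, and models recency through the predictable sequences of Rakhlin and Sridharan \cite{RS}. We adopt his decision problem and let the memory vary.

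Positive results are available for particular weights. Fudenberg and Levine treat categories \cite{FL99}, and prove a weighted consistency property for recursive recency weights \cite{FL14}. Schlag and Zapechelnyuk \cite{SZ} use forgetting to obtain guarantees at every date. Chernov and Zhdanov \cite{CZ} allow time-varying discount factors, and Cesa-Bianchi and Lugosi \cite[\S2.11]{CBL} consider weights that depend on the age of an observation. Most of these papers also discount the performance criterion.

The closest negative results concern windows. Zapechelnyuk \cite{Zap} shows that better-reply dynamics with bounded recall can have persistent regret. Schneider and Vodrahalli \cite{SV} prove this for all mean-based rules, and for all stationary symmetric rules, applied to a window. They also observe that low regret forces approximate best responses, by using payoffs that hold the DM's statistic constant. The proof of Lemma \ref{lem:max} starts from the same idea. We know of no earlier necessary and sufficient condition that covers arbitrary time-varying weights.

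On the technical side, the convexity argument behind Lemma \ref{lem:btl} is known in stability theory \cite{WB,ZF}. The passage from an \emph{exact} maximum principle to a Markov resolvent is Hunt's theorem \cite{Hunt}; see \cite{DMS} for matrices. We borrow the continuation in $\beta$ from that theory, and Theorem \ref{thm:main} can be read as a stability version of it for triangular matrices, uniform in their size. Our sampling step is a form of Maurey's empirical method \cite{Pisier}. Theorem \ref{thm:sharp} rests on Razborov's disjointness lemma \cite{Raz}. Pairing that lemma with the matrix $(|a\cap b|-1)^2$ is an idea from the study of extended formulations \cite{FMPTW,BFPS}.

\section{Final remarks}\label{s7}

Among weighted averages with fixed weights of bounded absolute sum, those that allow no-regret learning are, asymptotically, exactly the filing memories. Several questions remain open. The best exponent in Theorem \ref{thm:main} lies between $1/8$ and $24$. Our results do not cover weights that depend on realized payoffs, a DM who keeps several averages for each alternative, or bandit feedback.

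\appendix
\section{Proofs}\label{app}

We first state two published results. They are used only for Proposition \ref{prop:ftrl} and Theorem \ref{thm:sharp}, respectively.

\begin{lemma}[Grothendieck's inequality; see \cite{AN}]\label{lem:groth}
For every real $T\times T$ matrix $X$ and all vectors $\mathbf a_t,\mathbf b_s$ in a Euclidean unit ball, $\frac1T\sum_{t,s}X_{ts}\langle\mathbf a_t,\mathbf b_s\rangle\le2\cut X$.
\end{lemma}

\begin{lemma}[Razborov \cite{Raz}]\label{lem:raz}
There is $c_0\in(0,1/2]$ such that the following holds for all large $k$. For $i=0,1$, let $\mu_i$ be the uniform distribution on pairs of $k$-subsets of a $(4k-1)$-element set that have exactly $i$ common elements. Then for all families of sets $\mathcal A$ and $\mathcal B$,
\[
\mu_1(\mathcal A\times\mathcal B)\ge c_0\,\mu_0(\mathcal A\times\mathcal B)-2^{-c_0k}.
\]
\end{lemma}

\subsection{Proof of Lemma \ref{lem:btl}}
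Define functions $Y_t=v_t+\sum_{s<t}P_{ts}Y_s$. Then $Y_t=n_t\sum_s(M_P)_{ts}v_s$, so $x_t$ maximizes $Y_t$. Put $g_t=Y_t(x_t)-Y_t(x)\ge0$. Since $P\ge0$,
\[
v_t(x_t)-v_t(x)=g_t-\sum_sP_{ts}\big(Y_s(x_t)-Y_s(x)\big)\ge g_t-\sum_sP_{ts}g_s .
\]
The sum of the right side over $t$ is $\sum_s(1-\sum_tP_{ts})g_s\ge0$. \eproof

\subsection{Proof of Theorem \ref{thm:suff}}
Let $P$ attain $D(G)$ and put $\by_t=\sum_s(M_P)_{ts}\bu_s$. Apply Lemma \ref{lem:btl} to $v_t(i)=\bu_{it}+\eta\epsilon_i$, with a single draw of $\epsilon$. If $i_t$ is the largest coordinate of $\by_t+\eta\epsilon$, then for each $i$,
\[
\sum_t(\bu_{it}-\bu_{i_tt})\le\eta T\big(\max_j\epsilon_j-\epsilon_i\big).
\]
Taking expectations, the choices $\nabla\varphi(\by_t/\eta)$ have average regret at most $\eta\varphi(\zero)$.

Let $d_t=|\bth_t-\by_t|_\infty$. Bounding the maximum over coordinates by their sum gives $\av d\le ND(G)$. Replacing $\by_t$ by $\bth_t$ changes the payoff in period $t$ by at most $\omega(d_t/\eta)$. Since $\omega$ is nondecreasing and at most $2$, we have $\omega(z)\le\omega(r)+2z/r$, and \eqref{eq:suff} follows. Under Assumption \ref{A2} we obtain the bound $\eta\varphi(\zero)+NLD(G)/\eta$, which gives \eqref{eq:rate}. \eproof

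\subsection{Proof of Lemma \ref{lem:max}}
It suffices to prove both claims when $\rho\le2$ is the worst-case average regret of an arbitrary $G$-rule. Give alternative $1$ the payoffs $v\in[-1,1]^T$, and give all other alternatives zero. Let $q_t(z)$ be the first coordinate of $\Phi_t(z,0,\dots,0)$. Then
\begin{equation}\label{eq:two}
\Big(\sum_tv_t\Big)^+-\sum_tv_t\,q_t\big((Gv)_t\big)\le\rho T .
\end{equation}
The choices $v=\pm(1,0,\dots,0)$ give $\max\{q_1(0),1-q_1(0)\}\le\rho T$, so $1/T\le2\rho$.

Put $\ell_t(z)=z^+-zq_t(z)\ge0$. For constant $v$, the first period contributes a nonnegative amount to \eqref{eq:two}. Hence
\begin{equation}\label{eq:const}
\sum_{t\ge2}\ell_t(z)\le\rho T\qquad\text{for all }z\in[-1,1].
\end{equation}

Let $\|u\|_\infty\le1/(2\Lambda)$, and note that $\Lambda\ge1$. Let $\xi$ be uniform on $[-a,a]$, where $a=\sqrt\rho/3<1/2$. Set $v=u+\xi\one$ and $z=Gv$. For $t\ge2$, the variable $z_t=(Gu)_t+\xi$ lies in $[-1,1]$ and has density at most $1/(2a)$. Also $\ell_1(z_1)=\ell_1(0)=0$. Integrating \eqref{eq:const} therefore gives $\EE\sum_t\ell_t(z_t)\le\rho T/a$. Next,
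\[
(z_t+\beta v_t)^+\ge q_t(z_t)(z_t+\beta v_t)=z_t^+-\ell_t(z_t)+\beta v_tq_t(z_t),
\]
and $\sum_tv_tq_t(z_t)\ge-\rho T$ by \eqref{eq:two}. Average over $t$ and $\xi$. Removing $\xi$ from the two sides costs at most $(2+\beta)\EE|\xi|$, so
\[
\av(Gu)^+-\av((\beta+G)u)^+\le\frac{(2+\beta)a}2+\frac\rho a+\beta\rho\le\frac72(1+\beta)\sqrt\rho .
\]
By homogeneity, the left side is at most $7\Lambda(1+\beta)\sqrt\rho\|u\|_\infty$ for every $u\in\RR^T$.

If $c>\Lambda\|u\|_\infty$, the left side of \eqref{eq:max} is zero. Otherwise apply the last bound to $u-c\one$, whose norm is at most $2\Lambda\|u\|_\infty$. The vectors $G\one$ and $\one$ differ only in the first period. This costs at most a further $c/T\le3\Lambda\sqrt\rho\|u\|_\infty$, and \eqref{eq:max} follows. \eproof

\subsection{An approximate inverse}
Let $G$, $\Lambda$ and $\rho$ be as in Lemma \ref{lem:max}. For $p\ge2$ put
\[
\zeta_p=\big(442\,p\,\Lambda^{p+1}\sqrt\rho\big)^{1/p}.
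\]
Call a matrix $X$ \emph{$(c,B)$-bounded} if $\|X\|_\infty\le B$ and
\[
\|Xu\|_p\le c\|u\|_p+B\zeta_p\|u\|_\infty\qquad\text{for all $u\in\RR^T$ and $p\ge2$.}
\]

\begin{lemma}\label{lem:inv}
For $\beta,\gamma\in(0,1/2]$ there are a matrix $H$, which is a polynomial in $G$, and a number $B\ge1$ such that $\|H\|_\infty\le B$, the matrix $E=I-(\beta+G)H$ is $(\gamma,B)$-bounded, and
\[
\log B=O\big(\beta^{-7}\log(1/\gamma)\log(2\Lambda)\big).
\]
\end{lemma}

It will be essential that $H$ and $B$ do not depend on $p$.

\begin{proof}
Let $0<b\le12$ and $\|u\|_\infty=1$. Adding \eqref{eq:max} for $u$ and for $-u$ gives
\[
\av(|Gu|-c)^+\le\av\big(|(b+G)u|-(1+b)c\big)^++442\Lambda^2\sqrt\rho .
\]
Multiply by $p(p-1)c^{p-2}$ and integrate over $c\in[0,\Lambda]$. The result is
\[
\|Gu\|_p^p\le(1+b)^{1-p}\|(b+G)u\|_p^p+\zeta_p^p .
\]
Hence, for every $u$,
\begin{equation}\label{eq:lp}
\|Gu\|_p\le(1+b)^{-1/2}\|(b+G)u\|_p+\zeta_p\|u\|_\infty .
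\end{equation}
The triangle inequality gives two consequences, the first from the case $b=3$:
\begin{align}
\|Gu\|_p&\le3\|u\|_p+2\zeta_p\|u\|_\infty,\label{eq:Gbd}\\
b\|u\|_p&\le2\|(b+G)u\|_p+\zeta_p\|u\|_\infty.\label{eq:apriori}
\end{align}

Choose $12=b_0\ge b_1\ge\dots\ge b_J=\beta$ with $b_{j+1}\ge0.9\,b_j$ and $J=\lceil\log(12/\beta)/\log(10/9)\rceil$. Then $2^J\le2(12/\beta)^7$. Starting from $H_0=I/12$, define
\[
E_j=I-(b_j+G)H_j,\qquad F_j=E_j+(b_j-b_{j+1})H_j,\qquad H_{j+1}=H_j(I+F_j).
\]
Since $F_j=I-(b_{j+1}+G)H_j$, we have $E_{j+1}=F_j^2$. Let $B_0=\Lambda$ and $B_{j+1}=11B_j^2$. We claim that $\|H_j\|_\infty\le B_j$ and that $E_j$ is $(1/4,B_j)$-bounded.

For $j=0$ this follows from \eqref{eq:Gbd}, because $E_0=-G/12$. Suppose that it holds for $j$. By \eqref{eq:apriori} applied to $H_ju$,
\[
b_j\|H_ju\|_p\le2\|u-E_ju\|_p+B_j\zeta_p\|u\|_\infty\le\tfrac52\|u\|_p+3B_j\zeta_p\|u\|_\infty .
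\]
As $b_j-b_{j+1}\le b_j/10\le1.2$, the matrix $F_j$ is $(1/2,3B_j)$-bounded. Applying this twice shows that $F_j^2$ is $(1/4,11B_j^2)$-bounded. Also $\|H_{j+1}\|_\infty\le4B_j^2$. This proves the claim.

Finally let $l=\lceil\log_4(1/\gamma)\rceil$ and $H=H_J(I+E_J+\dots+E_J^{l-1})$. Then $E=E_J^l$, which is $(4^{-l},lB_J^l)$-bounded by induction on $l$. Moreover $\|H\|_\infty\le lB_J^l$. Take $B=lB_J^l$ and use $11B_J=(11\Lambda)^{2^J}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\emph{Step 1: parameters.} Let $\rho=V_N(G)$ and
\[
\beta=\frac\varepsilon5,\qquad\delta=\frac1{1+\beta},\qquad\gamma=\Big(\frac{\beta^2}{33\Lambda}\Big)^2 .
\]
Take $H$, $E$ and $B$ from Lemma \ref{lem:inv}. Then set
\[
m=\lceil2\gamma^{-2}\log(\Lambda B/\gamma)\rceil,\qquad p=\log_2(2^{m+1}/\gamma).
\]
With $x=\Lambda/\beta$, we have $1/\gamma=O(x^4)$, $\log(\Lambda B/\gamma)=O(x^8)$ and $p=O(x^{16})$. The inequality $B\zeta_p\le\gamma$ is equivalent to $442p\Lambda\sqrt\rho\le(\gamma/(\Lambda B))^p$. So if the constant $C$ is large enough, the hypothesis of the theorem gives
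\begin{equation}\label{eq:small}
B\zeta_p\le\gamma\qquad\text{and}\qquad1/T\le2\rho\le\beta .
\end{equation}
Put $K=GH$. This matrix is strictly lower triangular, and $\|K\|_\infty\le\Lambda B$.

\smallskip
\emph{Step 2: $K$ almost preserves upper bounds.} We claim that for $\|f\|_\infty\le2$ and $\alpha\ge0$,
\begin{equation}\label{eq:key}
\av(Kf-\delta\alpha-8\gamma)^+\le\av(f-\alpha)^++9\gamma\,2^{-p}.
\end{equation}
Apply \eqref{eq:max} with $u=Hf$ and $c=\delta\alpha+8\gamma$. Since $(\beta+G)Hf=f-Ef$, the left side of \eqref{eq:key} is at most
\[
\av(f-\alpha)^++\av(|Ef|-8\gamma)^++51\Lambda^2B\sqrt\rho .
\]
By \eqref{eq:small}, $\|Ef\|_p\le4\gamma$. Since $(z-1)^+\le z^p$ for $z\ge0$, the second term is at most $8\gamma2^{-p}$. The third term is at most $\frac12B\zeta_p^p\le\frac12\gamma\zeta_p^{p-1}\le\gamma2^{-p}$, because $\zeta_p\le1/2$. This proves \eqref{eq:key}.

\smallskip
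\emph{Step 3: $K$ is close to a filing system.} Let $\mathcal P$ be the polytope of filing systems whose row sums are at most $\delta$. We claim that
\begin{equation}\label{eq:proj}
\min_{P\in\mathcal P}\cut{K-P}\le37\gamma .
\end{equation}
Write $[X,Z]=\frac1T\sum_{t,s}X_{ts}Z_{ts}$. By the minimax theorem, there is a random pair $(a,b)$ of vectors in $\{-1,1\}^T$ such that, with $Z_{ts}=\EE(a_tb_s)$, the left side of \eqref{eq:proj} equals $[K,Z]-\max_{P\in\mathcal P}[P,Z]$. By linear programming duality, there are $\alpha,\lambda\in\RR_+^T$ with
\[
\max_{P\in\mathcal P}[P,Z]=\delta\av\alpha+\av\lambda,\qquad Z_{ts}\le\alpha_t+\lambda_s\quad\text{for all }s<t .
\]
Since $Z_{ts}\le1$, we may take $\alpha,\lambda\in[0,1]^T$.

Draw $m$ independent copies $(a^i,b^i)$ of $(a,b)$, and define, for all $t$ and $s$,
\[
\hat Z_{ts}=\frac1m\sum_{i=1}^ma^i_tb^i_s,\qquad\bar\alpha_t=\gamma\lceil\alpha_t/\gamma\rceil+\gamma,\qquad Y_{ts}=\min\{\hat Z_{ts},\,\bar\alpha_t+\lambda_s\}.
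\]
Then $|Y_{ts}|\le1$ and $0\le\hat Z_{ts}-Y_{ts}\le1$. For $s<t$, we have $Y_{ts}=\hat Z_{ts}$ unless $\hat Z_{ts}>Z_{ts}+\gamma$. By Hoeffding's inequality,
\[
|\EE Y_{ts}-Z_{ts}|\le e^{-m\gamma^2/2}\le\frac\gamma{\Lambda B}\qquad\text{for all }s<t .
\]
Only these entries are paired with nonzero entries of $K$. We can therefore fix a sample for which $[K,Z]\le[K,Y]+\gamma$.

Define the \emph{type} of period $t$ to be $(a^1_t,\dots,a^m_t,\bar\alpha_t)$. There are at most $2^m\cdot2/\gamma=2^p$ types, and row $t$ of $Y$ depends only on the type of $t$. For a type $j$, let $y^j$ be this row, let $\alpha^j$ be the corresponding value of $\bar\alpha_t$, and put $f^j=y^j-\lambda$. Then $\|f^j\|_\infty\le2$ and $f^j\le\alpha^j$, so \eqref{eq:key} gives
\[
\sum_j\av(Kf^j-\delta\alpha^j-8\gamma)^+\le9\gamma .
\]
Applied with $f=\lambda$ and threshold $0$, it also gives $\av K\lambda\le\av\lambda+17\gamma$. If $j(t)$ denotes the type of $t$, then
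\[
[K,Y]=\frac1T\sum_t(Kf^{j(t)})_t+\av K\lambda\le\delta\av\bar\alpha+\av\lambda+34\gamma .
\]
Since $\bar\alpha\le\alpha+2\gamma$, we obtain \eqref{eq:proj}.

\smallskip
\emph{Step 4: recovering $G$.} Let $P$ attain the minimum in \eqref{eq:proj}. Polynomials in $G$ commute, so
\[
X:=G-P(\beta+G)=EG+(K-P)(\beta+G).
\]
By \eqref{eq:small}, $\|EGu\|_1\le\|EGu\|_p\le2\Lambda\gamma\|u\|_\infty$. Hence $\cut X\le2\Lambda\gamma+37\gamma(\beta+\Lambda)\le58\Lambda\gamma$. Also $\|X\|_\infty\le\Lambda+\delta(\beta+\Lambda)\le2\Lambda$. The column sums of $P$ are at most $1$ and its row sums are at most $\delta$, so
\[
\cut{P^iX}\le\min\{58\Lambda\gamma,\,2\Lambda\delta^i\}\le11\Lambda\sqrt\gamma\,\delta^{i/2}.
\]
Now $(I-P)(\beta+G)=\beta+X$, and so $\beta+G=\beta(I-P)^{-1}+\sum_{i\ge0}P^iX$. Since $\sum_i\delta^{i/2}\le3/\beta$,
\begin{equation}\label{eq:close}
\cut{G-\beta(I-P)^{-1}}\le\beta+33\Lambda\sqrt\gamma/\beta=2\beta .
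\end{equation}
Testing \eqref{eq:close} on the vector $\one$ gives $\av|1-\beta n|\le2\beta+1/T\le3\beta$. Since $\beta(I-P)^{-1}=\operatorname{diag}(\beta n)M_P$ and $M_P$ is stochastic, $\cut{\beta(I-P)^{-1}-M_P}\le3\beta$. Therefore $D(G)\le5\beta=\varepsilon$. \eproof

\subsection{Proof of Corollary \ref{cor:equiv}}
Theorem \ref{thm:main} shows that i) implies ii). Taking $r=D(G_k)^{1/4}$ in \eqref{eq:suff} shows that ii) implies iii). The SSA is a $G_k$-rule, so iii) implies i). \eproof

\subsection{Proof of Theorem \ref{thm:sharp}}
\emph{Step 1: an almost positive matrix.} Let $\Omega$ be the family of $k$-subsets of $\{1,\dots,k^2\}$. Let $\Pi$ be the $\Omega\times\Omega$ matrix with all entries $1/|\Omega|$. For $i=0,1$, let $Q_i(a,\cdot)$ be the uniform distribution on $\{b:|a\cap b|=i\}$. These matrices are symmetric and stochastic. Put
\[
Q=\frac{Q_1-c_0Q_0}{1-c_0},\qquad\vartheta=2^{1-c_0k}.
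\]
The rows and columns of $Q$ sum to one, and $\|Q\|_\infty\le3$. The probability that two independent uniform members of $\Omega$ are disjoint tends to $1/e$. So for large $k$ we have $Q\ge-Q_0\ge-3\Pi$.

Lemma \ref{lem:raz} remains true for the ground set $\{1,\dots,k^2\}$, by averaging over its $(4k-1)$-subsets. Hence, for $f\in[0,1]^\Omega$, the mean of $(Qf)^-$ over $\Omega$ is at most $\vartheta$. Indeed, by convexity it suffices to consider an indicator $f=\one_{\mathcal B}$, and then we take $\mathcal A=\{Qf<0\}$. Since $(Qy)^+\le Qy^++(Qy^+)^-+(Qy^-)^-$, it follows that
\begin{equation}\label{eq:almost}
\frac1{|\Omega|}\sum_a(Qy)_a^+\le\frac1{|\Omega|}\sum_ay_a^++2\vartheta\qquad\text{for all }y\in[-1,1]^\Omega .
\end{equation}

\smallskip
\emph{Step 2: the memory.} Given $k$, let $m$ be a sufficiently large multiple of $10$, and then let $J$ be a sufficiently large multiple of $2m$. Divide $T=J|\Omega|$ periods into consecutive blocks $0,\dots,J-1$. Label the periods of each block by $\Omega$, and let $b_t$ be the label of period $t$. Let $Q$ and $\Pi$ act within each block. Let $S$ be the delay by one block, with $Sy=0$ on block $0$. These three matrices commute. Set $h=1/m$, $\sigma=1/200$, $\lambda=1-(2+\sigma)h$, and
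\[
W=S\Pi+\sigma S^mQ,\qquad\tilde P=\lambda S+hW,\qquad\tilde G=h(I-\tilde P)^{-1}.
\]
With $g=h(I-\lambda S)^{-1}$, we have $\tilde G=g\sum_{j\ge0}(gW)^j$. For large $m$, $gS^m\le\lambda^{-m}gS\le55\,gS$ entrywise. Together with $Q\ge-3\Pi$, this gives $gW\ge0$, and so $\tilde G\ge0$.

Viewed as power series in $S$, the matrices $g$ and $gW$ have total row sums $1/(2+\sigma)$ and $(1+\sigma)/(2+\sigma)$. So the row sums of $\tilde G$ increase to $1$ with the block index. Also $\tilde G$ is lower triangular, with diagonal $h$. Define $G$ by deleting the diagonal of $\tilde G$ and placing the missing mass of each row $t\ge2$ on period $t-1$. Then $G$ is a nonnegative memory, and $\cut{G-\tilde G}\le3h$ for large $J$.

\smallskip
\emph{Step 3: the value is small.} Let $\eta=\sqrt h$ and $\psi(z)=\eta\log(1+e^{z/\eta})$, so that $z^+\le\psi(z)\le z^++\eta$. With two alternatives, put $v_t=(\bu_{1t}-\bu_{2t})/2$. Consider the $G$-rule that chooses alternative $1$ with probability $\psi'((Gv)_t)$. Its average regret against alternative $2$ is $-2\av(v\,\psi'(Gv))$. The other comparison is symmetric.

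Let $y=\tilde Gv\in[-1,1]^T$, so that $hv=y-\tilde Py$. By convexity,
\begin{gather*}
h\av(v\,\psi'(y))\ge\av\psi(y)-\av\psi(\tilde Py),\\
\psi(\tilde Py)\le\lambda\psi(Sy)+h\psi(S\Pi y)+\sigma h\psi(S^mQy)+h\psi(0).
\end{gather*}
The averages of $\psi(Sy)$, $\psi(S\Pi y)$ and $\psi(S^mQy)$ exceed $\av\psi(y)$ by at most $\eta/J$, $\eta$ and $\eta+2\vartheta$, respectively. The last bound uses \eqref{eq:almost}. Since $1/J\le h$, we get $\av(v\,\psi'(y))\ge-4\eta-2\vartheta$. The function $\psi'$ is $1/\eta$-Lipschitz, so for large $m$,
\[
V_2(G)\le2(4\eta+2\vartheta+3h/\eta)\le5\vartheta .
\]

\smallskip
\emph{Step 4: the distance is not small.} Let $\beta=c_1k^{-2}$, where $c_1>0$ is a small universal constant, and assume $\beta m\ge1$. Since $\tilde G^{-1}=m(I-\lambda S)-W$,
\[
R:=\tilde G(\beta+\tilde G)^{-1}=g_\beta(I-\beta g_\beta W)^{-1},\qquad\text{where }g_\beta=\big(I+\beta m(I-\lambda S)\big)^{-1}.
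\]
The matrix $g_\beta$ is a geometric series in $S$, with nonnegative coefficients of total mass $1/(1+(2+\sigma)\beta)$. Its mass on lags above $m/5$ is at most $(\beta m/(1+\beta m))^{m/5}\le e^{-1/(10\beta)}=O(\beta^2)$. As $\|W\|_\infty\le2$, we have $\|R\|_\infty\le2$ and
\begin{equation}\label{eq:expand}
\|R-g_\beta-\beta g_\beta^2W\|_\infty=O(\beta^2),\qquad\|(\beta+\tilde G)^{-1}\|_\infty=\|I-R\|_\infty/\beta\le3/\beta .
\end{equation}

The \emph{phase} of a period is its block index modulo $2m$. Let $\chi_t=1$ if the phase of $t$ is less than $m$, and $\chi_t=0$ otherwise. For $a\in\Omega$ define
\[
f^a_t=-\chi_t\,(|a\cap b_t|-1)^2\in[-k^2,0],\qquad u^a=(\beta+\tilde G)^{-1}f^a .
\]
Consider a period $t$ of phase at least $3m/2$, and take $a=b_t$. Truncate $g_\beta$ at lag $m/5$. From period $t$, the matrices $g_\beta$ and $g_\beta^2S\Pi$ then reach only blocks with $\chi=0$, while $g_\beta^2S^mQ$ reaches only blocks with $\chi=1$. Since $\sum_bQ(a,b)(|a\cap b|-1)^2=-c_0/(1-c_0)$, the expansion \eqref{eq:expand} gives
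\[
(\tilde Gu^a)_t=(Rf^a)_t=\frac{\beta\sigma c_0}{1-c_0}+O(\beta^2k^2)\ge\frac{\beta\sigma c_0}2,
\]
if $c_1$ is small enough. Such periods make up a quarter of the horizon. For a family $z=(z^a)$ of time series, let $\Psi(z)_t=\max\{0,\max_az^a_t\}$. We have shown that
\begin{equation}\label{eq:gap}
\av\Psi(\tilde Gu)\ge\beta\sigma c_0/8,\qquad\Psi(\tilde Gu+\beta u)=\Psi(f)=0 .
\end{equation}

Let $M$ be any filing memory. Apply Lemma \ref{lem:btl} to the alternatives $a\in\Omega$, with payoffs $u^a$, together with one alternative that always pays zero. The leaders $i_t$ satisfy $\sum_tu_t^{i_t}\ge0$. Since $\Psi(Mu+\beta u)_t\ge\Psi(Mu)_t+\beta u_t^{i_t}$, we get $\av\Psi(Mu+\beta u)\ge\av\Psi(Mu)$. Comparison with \eqref{eq:gap} gives
\[
\beta\sigma c_0/8\le2\av\max_a|(M-\tilde G)u^a| .
\]
Finally, consider the identity
\[
(|a\cap b|-1)^2=1-\sum_{i\in a}\one\{i\in b\}+\sum_{i,j\in a,\ i\ne j}\one\{i,j\in b\}.
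\]
It writes every $f^a$ as a combination, with coefficients in $\{-1,0,1\}$, of the same $k^4+1$ series with values in $\{0,1\}$. By \eqref{eq:expand},
\[
\av\max_a|(M-\tilde G)u^a|\le(k^4+1)\,\frac3\beta\,\cut{M-\tilde G}.
\]
So $\cut{M-\tilde G}\ge c_2k^{-8}$ for a universal $c_2>0$. For large $m$ we conclude that $D(G)\ge c_2k^{-8}-3h\ge c_2k^{-8}/2$. \eproof

\subsection{Proof of Proposition \ref{prop:ftrl}}
Let $P$ attain $D(G)$ and put $\by_t=\sum_s(M_P)_{ts}\bu_s$. Apply Lemma \ref{lem:btl} to $v_t(\bx)=\langle\bu_t,\bx\rangle-\frac\eta2|\bx|_2^2$. It shows that the projections of $\by_t/\eta$ onto $\mathcal X$ have average regret at most $\eta/2$. The choice $\bx_t$ is the projection of $\bth_t/\eta$, and projection is $1$-Lipschitz. By Lemma \ref{lem:groth}, $\frac1T\sum_t|\bth_t-\by_t|_2\le2D(G)$. So the average regret is at most $\eta/2+2D(G)/\eta=2\sqrt{D(G)}$. \eproof

\subsection{Proof of Proposition \ref{prop:sim}}
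Suppose that $\kappa$ comes from a partition. Let $P$ hand each file to the next period whose context is in the same cell. At the $j$th period of a cell, the rows of $G^T$ and $M_P$ differ by at most $2/j$ in absolute sum. Hence $D(G^T)\le2|\mathcal C|(1+\log T)/T$, and Theorem \ref{thm:suff} gives $V_N(G^T)\to0$.

Conversely, suppose that $V_N(G^T)\to0$. Define the stochastic matrix
\[
A_{cc'}=\frac{\kappa(c,c')\pi_{c'}}{\sum_{c''}\kappa(c,c'')\pi_{c''}} .
\]
Let $U:[0,1]\to\RR^{\mathcal C}$ be bounded and piecewise continuous. Put $u_t=U_{c_t}(t/T)$ and $\Theta(x)=x^{-1}A\int_0^xU$. The frequencies of the contexts converge, so $(G^Tu)_t-\Theta_{c_t}(t/T)\to0$, uniformly when $t/T$ is bounded away from zero. Letting $T\to\infty$ in \eqref{eq:max}, with $\beta=1$ and threshold $0$, gives
\begin{equation}\label{eq:limit}
\int_0^1\langle\pi,\Theta^+\rangle\,dx\le\int_0^1\langle\pi,(\Theta+U)^+\rangle\,dx .
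\end{equation}

Fix $v\in\RR^{\mathcal C}$ and $x_0\in(0,1)$. Take $U(x)=v$ for $x\le x_0$. For $x>x_0$ take $U(x)=-(x_0/x)Ae^{-\tau A}v$, where $\tau=\log(x/x_0)$. Then $\Theta=Av$ on $(0,x_0]$. For $x>x_0$ we have $\int_0^xU=x_0e^{-\tau A}v$, so $\Theta=-U$ there. Substitute in \eqref{eq:limit}, use $(Av+v)^+\le(Av)^++v^+$, divide by $x_0$, and let $x_0\to0$. This yields
\begin{equation}\label{eq:sim}
\int_0^\infty\langle\pi,(Ae^{-\tau A}v)^+\rangle\,d\tau\le\langle\pi,v^+\rangle .
\end{equation}

Taking $v\le0$ shows that $Ae^{-\tau A}\ge0$ for all $\tau\ge0$. Its rows sum to $e^{-\tau}$. Hence
\[
F=\int_0^\infty Ae^{-\tau A}\,d\tau=I-\lim_{\tau\to\infty}e^{-\tau A}
\]
exists and is stochastic. The limit of $e^{-\tau A}$ is idempotent, so $F^2=F$. Since $Ae^{-\tau A}\to0$, we also have $AF=A$. Taking unit vectors in \eqref{eq:sim} gives $\pi F\le\pi$, and therefore $\pi F=\pi$.

As $\pi>0$, the set $\mathcal C$ splits into closed communicating classes of $F$. Since $F^2=F$, each row of $F$ is the stationary distribution of its class, which is $\pi$ conditioned on that class. By continuity at $\tau=0$, $A_{cc'}>0$ implies $F_{cc'}>0$. So each row of $A$ is supported on its own class, and $A=AF=F$. Thus $\kappa(c,\cdot)$ is constant on the class of $c$ and vanishes outside it. \eproof

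\end{document}
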